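# The Minimax Cost of Mismatched Guesswork

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariona, Esfahanizadeh, D'Oliveira, and Médard showed that guessing one of $n$ symbols in the order suggested by a model $q$ costs at most $2(n-1)\epsilon$ extra guesses when the source is within total variation distance $\epsilon$ of $q$. We determine how far this guarantee can be improved by an arbitrary strategy, which may randomize and may know $\epsilon$. For every $n$ and $0\le\epsilon<1$, the optimal expected cost, in the worst case over models and sources, lies between $nR(\epsilon)-5$ and $nR(\epsilon)$, where

$$\epsilon=1-\frac{3\theta}{2+\theta^3},\qquad R(\epsilon)=2\left(\frac{1-\theta^3}{2+\theta^3}\right)^2,\qquad 0<\theta\le1 .$$

For $n\ge36$, we also show that the best coefficient in a bound proportional to $\epsilon$ is within $4$ of $2n-\frac83\sqrt n$. Thus no strategy improves the leading factor $2$, although randomization halves it for the uniform model. We obtain the corresponding curve, up to lower-order terms, for every positive moment of guesswork.

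## I. Introduction

A guesser must identify a random symbol $X\in\{1,\dots,n\}$ by proposing candidates one at a time. If the distribution $p$ of $X$ is known, it is best to go from the most likely symbol to the least likely [1], [2]. If only a model $q$ is known, the guesser can follow the order which is best for $q$. Mariona et al. [3] proved that this adds at most $2(n-1)\epsilon$ to the expected number of guesses when $d_{\rm TV}(p,q)\le\epsilon$. They also gave an example, with $q$ nearly uniform, which approaches the bound for $\epsilon\le1/n$.

That example concerns one particular strategy. A guesser who shuffles the symbols at random pays only half as much on it, which suggests that a better strategy might remove the factor $2$. We therefore study

$$V_n(\epsilon)=\sup_q\ \min_{\mathsf G}\ \max_{p:\ d_{\rm TV}(p,q)\le\epsilon}\ \mathbb E_{X\sim p}\,[\mathsf G(X)-G_p(X)],$$

where $\mathsf G$ is a random guessing order and $G_p$ is optimal for $p$. Our main results are (1) a formula for $V_n(\epsilon)$ which is accurate to five guesses for all $n$ and $\epsilon$, with an extension to all positive moments, and (2) the value of $\sup_{\epsilon>0}V_n(\epsilon)/\epsilon$ to within $4$ for $n\ge36$.

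The factor $2$ survives, but the hard models are not uniform. They favor some symbols, and the source is drawn so that the favored symbols are the most likely to lose their mass. The two effects cancel on average, so the model is useless to the guesser. A guesser who knows the source profits from both.

### A. Related Work

The closest work is [3]. Other studies of mismatch mostly use a logarithmic scale. Sundaresan [4] defined a minimax redundancy through ratios of guessing moments and characterized it up to a term $\log(1+\ln n)$. Salamatian et al. [5] established a large deviation principle for mismatched guesswork. Randomized guessing has been analyzed through its exponents, both for unknown sources [6] and for mismatched decoding [7]. Razeghi [8] found deterministic orders which are minimax for the product of rank and posterior probability. These criteria do not determine the additive cost considered here.

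When the reference distribution is uniform, guesswork has been bounded in terms of total variation by Pliam [9] and in terms of Rényi entropy by Béguinot and Rioul [10]. For us the difficulty is the optimization over all references. Our game is an instance of randomized minimax regret, whose algorithmic theory was developed by Mastin, Jaillet, and Chin [11]. We use the standard passage from such games to random instances [12], and one construction uses a common random offset in the spirit of systematic sampling [13]. To our knowledge, neither the curve $R$ nor the optimal coefficient was known.

Section II sets up the game. Section III finds the minimax curve, and Section IV finds the best coefficient. Section V lists the questions which remain.

## II. Preliminaries

Distributions are on $[n]=\{1,\dots,n\}$. We write $u$ for the uniform distribution, $e_i$ for the point mass at $i$, and $x_+=\max(x,0)$. The total variation distance is

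$$d_{\rm TV}(p,q)=\tfrac12\sum_i|p_i-q_i|=1-\sum_i\min(p_i,q_i).$$

A guessing function is a permutation $G$ of $[n]$, where $G(i)$ is the time at which $i$ is guessed. Fix a moment $\rho>0$ and let

$$g(p)=\min_G\sum_i p_i\,G(i)^\rho .$$

**Definition 1.** A *strategy* is a random guessing function $\mathsf G$, independent of $X$. Its *cost* under $p$ is $\delta(p,\mathsf G)=\mathbb E_{X\sim p}[\mathsf G(X)^\rho]-g(p)$.

This definition loses no generality. Every answer before success is "no," so an adaptive guesser is just a random list of symbols. Deleting repeats and appending omitted symbols cannot increase its cost.

**Definition 2.** The *minimax cost of mismatch* at radius $\epsilon\in[0,1]$ is

$$V_{n,\rho}(\epsilon)=\sup_q\ \min_{\mathsf G}\ \max_{p:\ d_{\rm TV}(p,q)\le\epsilon}\delta(p,\mathsf G).$$

We abbreviate $V_n=V_{n,1}$.

A *random source* is a random distribution $P$ which takes finitely many values.

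**Lemma 1.** Let $\mathcal P$ be a nonempty compact set of distributions and let $f:\mathcal P\to\mathbb R$ be continuous. Then

$$\min_{\mathsf G}\max_{p\in\mathcal P}\,[\delta(p,\mathsf G)-f(p)]=\max_P\,[g(\mathbb EP)-\mathbb Eg(P)-\mathbb Ef(P)],$$

where $P$ ranges over random sources with values in $\mathcal P$.

*Proof:* The vectors $(\delta(p,G)-f(p))_G$, for $p\in\mathcal P$, form a compact subset of $\mathbb R^{n!}$. Its convex hull is compact and consists of the averages over random sources. Apply the minimax theorem to the inner product between this hull and the simplex of strategies, and note that $\min_G\mathbb E\,\delta(P,G)=g(\mathbb EP)-\mathbb Eg(P)$. ∎

It is convenient to smooth the cost of a guess. Put

$$C(x)=\frac{x^{1+\rho}}{1+\rho},\qquad \gamma_k=C(k)-C(k-1),\qquad L=\max(1,\rho n^{\rho-1}).$$

For a nonnegative vector $v$ of any length, let

$$\Gamma(v)=\min_G\sum_i v_i\gamma_{G(i)}=\int_0^\infty C\big(|\{i:v_i>t\}|\big)\,dt. \tag{1}$$

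The second equality holds because $\gamma_k$ is increasing, so the minimum sorts $v$ in decreasing order. As a minimum of linear forms with nonnegative coefficients, $\Gamma$ is monotone, concave, and positively homogeneous. It is therefore superadditive.

For $k\le n$ we have $(k-1)^\rho\le\gamma_k\le k^\rho\le(k-1)^\rho+L$. Hence every distribution satisfies

$$\Gamma(p)\le g(p)\le\Gamma(p)+L,\qquad\text{and}\qquad g(p)=\Gamma(p)+\tfrac12\ \text{ if }\rho=1. \tag{2}$$

## III. Guesswork and a Minimax Curve

We first define the curve as an envelope of lines. Let $w(t)=1$ for $0\le t\le1$ and $w(t)=2t$ for $t>1$, so that

$$\int_0^h w(t)\,dt=\max(h,h^2). \tag{3}$$

Integrals without limits are over $[0,\infty)$.

**Definition 3.** For $\theta\in(0,1]$, let

$$N_\theta(t)=\big(a_\theta-b_\theta w(t)\big)_+^{1/\rho},\qquad b_\theta=\theta a_\theta/2,$$

where $a_\theta>0$ is determined by $\int wN_\theta=1$. Set

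$$\epsilon_\theta=1-\int N_\theta,\qquad T_\theta=\int C(N_\theta),\qquad r_\theta=\frac1{1+\rho}-T_\theta .$$

The *minimax curve* is

$$R_\rho(\epsilon)=\inf_{0<\theta\le1}\ell_\theta(\epsilon),\qquad\text{where}\quad \ell_\theta(\epsilon)=r_\theta+a_\theta(\epsilon-\epsilon_\theta).$$

The function $N_\theta$ is nonincreasing, constant on $[0,1]$, and zero beyond $1/\theta$. In the hard instance below, about $nN_\theta(t)$ symbols have probability greater than $t/n$. Since $N_\theta^{1+\rho}=(a_\theta-b_\theta w)N_\theta$,

$$(1+\rho)T_\theta=a_\theta(1-\epsilon_\theta)-b_\theta. \tag{4}$$

For $\rho=1$, direct integration gives $\int(1-\theta w/2)_+=1/(2\theta)$ and $\int w(1-\theta w/2)_+=(2+\theta^3)/(6\theta^2)$. Together with (4), this yields

$$a_\theta=\frac{6\theta^2}{2+\theta^3},\qquad \epsilon_\theta=1-\frac{3\theta}{2+\theta^3},\qquad r_\theta=2\left(\frac{1-\theta^3}{2+\theta^3}\right)^2. \tag{5}$$

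The following facts are proved in Appendix A.

**Lemma 2.** For every $\rho>0$, the map $\theta\mapsto\epsilon_\theta$ is continuous, has range $[0,1)$, and vanishes at $\theta=1$. Moreover,

$$R_\rho(\epsilon_\theta)=r_\theta,\qquad a_\theta\le2(2\theta)^{2\rho},\qquad R_\rho(\epsilon)\le2\epsilon,\qquad \lim_{\epsilon\downarrow0}\frac{R_\rho(\epsilon)}{\epsilon}=2 .$$

In particular, $R=R_1$ is the curve in the abstract. Expanding (5) at $\theta=1$ gives

$$R(\epsilon)=2\epsilon-\tfrac43\epsilon^{3/2}+O(\epsilon^2).$$

We drop the subscript $\theta$ from $N$, $a$, $b$, and $T$ when $\theta$ is fixed. The next lemma compares a random vector with the all-ones vector. We will apply it to each level set of the mean of a random source.

**Lemma 3.** Let $z\in\mathbb R^m$ be a random vector with $0\le z_i\le h_i$ for constants $h_i$, and suppose that $s_i=\mathbb Ez_i\le1$ for all $i$. Let $\kappa=\frac1{1+\rho}+\rho T$. Then

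$$0\le C(m)-\mathbb E\Gamma(z)\le m^\rho\sum_{i=1}^m(\kappa-as_i+bh_i).$$

*Proof:* Concavity and monotonicity give $\mathbb E\Gamma(z)\le\Gamma(\mathbb Ez)\le\Gamma(1,\dots,1)=C(m)$.

For the second inequality, convexity of $C$ gives $C(x)\ge y^\rho x-\rho C(y)$ for $x,y\ge0$. Take $x=|\{i:z_i>t\}|$ and $y=mN(t)$, and integrate over $t$. By (1),

$$\Gamma(z)\ge m^\rho\sum_{i=1}^m\big(Y(z_i)-\rho T\big),\qquad\text{where}\quad Y(x)=\int_0^xN(t)^\rho\,dt. \tag{6}$$

The function $Y$ is concave with $Y(0)=0$, and $N^\rho\ge a-bw$. For $h_i>0$, it follows from (3) that

$$Y(z_i)\ge z_i\,\frac{Y(h_i)}{h_i}\ge z_i\big(a-b\max(1,h_i)\big).$$

Since $s_i\le\min(1,h_i)$, we have $s_i\max(1,h_i)\le h_i$. Therefore $\mathbb EY(z_i)\ge as_i-bh_i$, and this also holds when $h_i=0$. Taking expectations in (6) completes the proof. ∎

We can now show that each line $\ell_\theta$ is attained by a single strategy, against all sources at once.

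**Theorem 1.** For every $\rho>0$, every model $q$ on $[n]$, and every $\theta\in(0,1]$, there is a strategy $\mathsf G$ such that

$$\delta(p,\mathsf G)\le n^\rho\,\ell_\theta\big(d_{\rm TV}(p,q)\big)+L\qquad\text{for all }p.$$

For $\rho=1$, the term $L$ can be omitted.

*Proof:* Let $P$ be a random source with mean $\mu$, and let $\bar\epsilon=\mathbb E\,d_{\rm TV}(P,q)$. By Lemma 1 and (2), it suffices to prove

$$\Gamma(\mu)-\mathbb E\Gamma(P)\le n^\rho\ell_\theta(\bar\epsilon). \tag{7}$$

For each $i$ with $\mu_i>0$, define

$$z_i=\frac{\min(P_i,q_i)}{\mu_i},\qquad h_i=\frac{q_i}{\mu_i},\qquad s_i=\mathbb Ez_i .$$

Then $0\le z_i\le h_i$ and $s_i\le1$. For $\tau\ge0$, let $A_\tau=\{i:\mu_i>\tau\}$, and let $z^\tau$ equal $z$ on $A_\tau$ and zero elsewhere.

Coordinatewise, $P\ge\int z^\tau d\tau$. This integral is a finite nonnegative combination of vectors, so $\Gamma(P)\ge\int\Gamma(z^\tau)\,d\tau$. On the other hand, $\Gamma(\mu)=\int C(|A_\tau|)\,d\tau$ by (1). Thus

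$$\Gamma(\mu)-\mathbb E\Gamma(P)\le\int\big[C(|A_\tau|)-\mathbb E\Gamma(z^\tau)\big]\,d\tau .$$

Lemma 3 bounds the integrand by $|A_\tau|^\rho\sum_{i\in A_\tau}(\kappa-as_i+bh_i)$. It also shows that this sum is nonnegative, so we may replace $|A_\tau|^\rho$ by $n^\rho$. Integrating over $\tau$,

$$\begin{aligned}
\Gamma(\mu)-\mathbb E\Gamma(P)&\le n^\rho\sum_{i:\,\mu_i>0}\mu_i(\kappa-as_i+bh_i)\\
&\le n^\rho\big(\kappa-a(1-\bar\epsilon)+b\big).
\end{aligned}$$

The last step uses $\sum\mu_is_i=1-\bar\epsilon$ and $\sum\mu_ih_i\le1$. By (4), the final expression equals $n^\rho\ell_\theta(\bar\epsilon)$, which proves (7). ∎

For the converse, we construct a random source which is always close to one model, is always easy to guess, and is uniform on average.

**Lemma 4.** For every $\rho>0$, $n$, and $\theta\in(0,1]$, there are a model $q$ and a random source $P$ with $\mathbb EP=u$ such that every realization satisfies

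$$d_{\rm TV}(P,q)\le\epsilon_\theta+\frac2{n\theta},\qquad g(u)-g(P)\ge n^\rho r_\theta-2L .$$

For $\rho=1$, the term $2L$ can be replaced by $1$.

*Proof:* For $x\ge0$, let $\psi(x)$ be the length of the interval $\{t\ge0:nN(t)>x\}$. The function $\psi$ is nonincreasing and takes values in $\{0\}\cup[1,1/\theta]$. Also $\psi(n)=0$, because $N(0)\le\int wN=1$. By Fubini's theorem and (3),

$$\int\psi=n(1-\epsilon_\theta),\qquad\int\psi^2=n\int wN=n,\qquad\int x^\rho\psi(x)\,dx=n^{1+\rho}T. \tag{8}$$

Let $v_k=\psi(k)$ for integers $k\ge1$, and let $K\le n-1$ be the number of positive terms. Then $v_1\ge\dots\ge v_K\ge1$. By (8), both $\sum_kv_k$ and $\sum_kv_k^2$ are at most $n$.

Partition $[0,n)$, from left to right, into half-open intervals $B_1,\dots,B_K$ of lengths $v_1,\dots,v_K$, followed by a possibly empty remainder $B_{K+1}$. Identify symbol $i$ with the cell $[i-1,i)$.

*The source.* Draw one uniform variable $U\in[0,1)$. For each nonempty $B_k$, let $x_k=\min B_k+U|B_k|$, and add mass $|B_k|/n$ to the cell containing $x_k$. This defines $P$. Since $x_k$ is uniform on $B_k$,

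$$\mathbb EP_i=\frac1n\sum_k|B_k\cap[i-1,i)|=\frac1n .$$

*The model.* Let $\varphi=v_k$ on $B_k$ for $k\le K$, and let $\varphi=0$ elsewhere. Since $\int\varphi=\sum_k v_k^2\le n$, we can choose a distribution $q$, not depending on $U$, such that

$$nq_i\ge\int_{i-1}^i\varphi(x)\,dx\qquad\text{for all }i .$$

*The distance.* The points $x_1,\dots,x_K$ lie in distinct cells, because $x_{k+1}-x_k=(1-U)v_k+Uv_{k+1}\ge1$ for $k<K$. For $k<K$, the cell $i$ containing $x_k$ lies within $B_1\cup\dots\cup B_{k+1}$, since $|B_{k+1}|\ge1$. On this union $\varphi\ge v_{k+1}$. Hence both $nq_i$ and $nP_i$ are at least $v_{k+1}$, and

$$n\sum_i\min(P_i,q_i)\ge\sum_{k\ge2}\psi(k)\ge\int_2^\infty\psi\ge n(1-\epsilon_\theta)-\frac2\theta .$$

*The guesswork.* A guesser who knows $P$ can try the cell of $x_{K+1}$, if there is one, and then the cells of $x_1,\dots,x_K$. Therefore

$$g(P)\le\frac{|B_{K+1}|}n+\frac1n\sum_{k=1}^Kv_k(k+1)^\rho .$$

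We have $1\le2L$, $(k+1)^\rho\le\gamma_k+2L$, and $v_k\gamma_k\le\int_{k-1}^kx^\rho\psi(x)\,dx$. Thus (8) gives $g(P)\le n^\rho T+2L$. Since $g(u)\ge\Gamma(u)=n^\rho/(1+\rho)$, the claim follows.

For $\rho=1$, the identity $k+1=\gamma_k+\frac32$ gives $g(P)\le nT+\frac32$, while $g(u)=\frac{n+1}2$. ∎

**Theorem 2.** For every $n$ and every $\epsilon\in[0,1]$,

$$nR(\epsilon)-5\le V_n(\epsilon)\le nR(\epsilon).$$

More generally, for every $\rho>0$,

$$\big|V_{n,\rho}(\epsilon)-n^\rho R_\rho(\epsilon)\big|\le(2+4^{\rho+1})\max(1,\rho n^{\rho-1}).$$

We treat $\rho=1$ here. The estimates for other moments are in Appendix B.

*Proof:* Each $\ell_\theta$ is increasing, so the upper bound follows from Theorem 1 by taking the infimum over $\theta$.

If $\epsilon\le2/n$, then $nR(\epsilon)\le4$, and the lower bound follows from $V_n\ge0$. Suppose that $\epsilon>2/n$. The continuous function $\theta\mapsto\epsilon_\theta+2/(n\theta)$ equals $2/n$ at $\theta=1$ and is unbounded as $\theta\downarrow0$. Choose $\theta$ at which it equals $\epsilon$. Lemmas 1 and 4 give $V_n(\epsilon)\ge nr_\theta-1$. Finally, by (5),

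$$nR(\epsilon)\le n\ell_\theta(\epsilon)=nr_\theta+\frac{2a_\theta}\theta=nr_\theta+4(1-\epsilon_\theta)\le nr_\theta+4 .\qquad∎$$

The two theorems also give the price of lowering the factor $2$ in a guarantee which must hold for all sources, with no radius specified in advance.

**Corollary 1.** Let $\rho=1$ and $0<\beta\le2$, and let $\theta\in(0,1]$ solve $6\theta^2/(2+\theta^3)=\beta$. Let $A_n(\beta)$ be the least $A$ for which every model $q$ has a strategy satisfying

$$\delta(p,\mathsf G)\le A+\beta n\,d_{\rm TV}(p,q)\qquad\text{for all }p .$$

Then $n\ell_\theta(0)-5\le A_n(\beta)\le n\ell_\theta(0)$, where

$$\ell_\theta(0)=\frac{2(1-\theta)^3(1+3\theta-\theta^3)}{(2+\theta^3)^2}.$$

As $\beta\uparrow2$, we have $\ell_\theta(0)\sim(2-\beta)^3/12$.

*Proof:* The upper bound is Theorem 1. Any admissible $A$ satisfies $A+\beta n\epsilon_\theta\ge V_n(\epsilon_\theta)\ge nr_\theta-5$, which is the lower bound. The formula for $\ell_\theta(0)=r_\theta-a_\theta\epsilon_\theta$ follows from (5), as does $2-\beta\sim2(1-\theta)$. ∎

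**Example 1.** We compare $R$ with two benchmarks, both for $\rho=1$ and $q=u$.

First, let $\mathsf G$ be uniformly random and let $d_{\rm TV}(p,u)\le\epsilon$. Restricting (1) to $t\le1/n$ and applying Cauchy–Schwarz gives $\Gamma(p)\ge n(1-\epsilon)^2/2$ (compare [9]). Hence $\delta(p,\mathsf G)=n/2-\Gamma(p)\le n(\epsilon-\epsilon^2/2)$.

Second, let $G$ be deterministic and let $\epsilon=j/n$ for an integer $j<n$. Moving the mass of the first $j$ guesses to the last guess costs $j(2n-1-j)/n=n(2\epsilon-\epsilon^2)-\epsilon$.

| $\theta$ | $\epsilon$ | $\epsilon-\epsilon^2/2$ | $R(\epsilon)$ | $2\epsilon-\epsilon^2$ |
|---|---|---|---|---|
| 0.90 | 0.011 | 0.011 | 0.020 | 0.021 |
| 0.75 | 0.071 | 0.068 | 0.114 | 0.137 |
| 0.50 | 0.294 | 0.251 | 0.339 | 0.502 |
| 0.25 | 0.628 | 0.431 | 0.477 | 0.862 |

By (5), $1-2r_\theta=(1-\epsilon_\theta)^2(4\theta-\theta^4)/3$, so $R(\epsilon)>\epsilon-\epsilon^2/2$ on $(0,1)$. Thus, at every fixed radius in $(0,1)$ and for all large $n$, the uniform model is not the hardest one for a randomized guesser.

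## IV. Guesswork and a Sharp Coefficient

Theorem 2 gives no useful lower bound for $\epsilon\le1/n$, which is the range of the example in [3]. We now treat this range and find the best coefficient to second order. Throughout this section, $\rho=1$.

By [3, Theorem 1], the cost of $G$ under $p$ is the sum of $|p_i-p_j|$ over the pairs which $G$ and $G_p$ order differently. A uniformly random $G$ reverses each pair with probability $1/2$. Averaging therefore gives

$$g(p)=\frac{n+1}2-\|p\|,\qquad\text{where}\quad\|v\|=\frac12\sum_{i<j}|v_i-v_j|. \tag{9}$$

The function $\|\cdot\|$ is a seminorm on $\mathbb R^n$.

**Lemma 5.** If $n\ge36$ and the random index $I\in[n]$ has law $\alpha$, then

$$\mathbb E\|e_I-\alpha\|\le n-\tfrac43\sqrt n+2 .$$

*Proof:* Relabel so that $\alpha_1\ge\dots\ge\alpha_n$. For $i<j$, the variable

$$Z=\mathbf 1\{I=i\}-\mathbf 1\{I=j\}-(\alpha_i-\alpha_j)$$

has mean zero and can be positive only when $I=i$. Hence $\frac12\mathbb E|Z|=\mathbb EZ_+=\alpha_i(1-\alpha_i+\alpha_j)$. Summing over pairs and using $\sum_{i<j}\alpha_i\alpha_j=\frac12\sum_i\alpha_i(1-\alpha_i)$, we obtain

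$$\mathbb E\|e_I-\alpha\|=\sum_ic_i\alpha_i(1-\alpha_i),\qquad c_i=n-i+\tfrac12 .$$

Put $\nu=n-2\sqrt n>0$. Maximizing each summand below over $\alpha_i\ge0$ gives

$$\sum_ic_i\alpha_i(1-\alpha_i)=\nu+\sum_i\big[(c_i-\nu)\alpha_i-c_i\alpha_i^2\big]\le\nu+\frac1{4\nu}\sum_i(c_i-\nu)_+^2 .$$

The last sum is a midpoint sum for the convex function $(2\sqrt n-x)_+^2$. It is therefore at most the integral $\frac83n^{3/2}$. The resulting bound is

$$\nu+\frac{2n^{3/2}}{3\nu}=n-\frac43\sqrt n+\frac43+\frac8{3(\sqrt n-2)},$$

and the last two terms total at most $2$ for $n\ge36$. ∎

**Theorem 3.** Let $n\ge36$. Then

$$V_n(\epsilon)\le\big(2n-\tfrac83\sqrt n+4\big)\epsilon\qquad\text{for }0<\epsilon\le1,$$

and

$$V_n(\epsilon)\ge\big(2n-\tfrac83\sqrt n-4\big)\epsilon\qquad\text{for }0<\epsilon\le1/n .$$

*Proof:* For the upper bound, fix $q$ and a random source $P$ with $d_{\rm TV}(P,q)\le\epsilon$. Given $P$, draw indices $I$ and $J$ as follows. With probability $d_{\rm TV}(P,q)/\epsilon$, draw $I$ proportionally to $(q-P)_+$ and $J$ proportionally to $(P-q)_+$. Otherwise set $I=J=1$. Then

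$$P-q=\epsilon\,\mathbb E[e_J-e_I\mid P].$$

By (9), the triangle inequality, and Jensen's inequality,

$$\begin{aligned}
g(\mathbb EP)-\mathbb Eg(P)&=\mathbb E\|P\|-\|\mathbb EP\|\le\mathbb E\|P-\mathbb EP\|\\
&\le\epsilon\,\mathbb E\|e_I-\mathbb Ee_I\|+\epsilon\,\mathbb E\|e_J-\mathbb Ee_J\| .
\end{aligned}$$

Lemmas 1 and 5 now give the upper bound.

For the lower bound, let $k=\lceil2\sqrt n\rceil$, so that $2k\le n$. Define a distribution on $[k]$ by

$$\alpha_i=\frac{2k+1-2i}{k^2}.$$

It satisfies

$$\sum_i i\alpha_i=\frac12+\frac k3+\frac1{6k},\qquad\sum_i\alpha_i^2=\frac{4k^2-1}{3k^3}\le\frac4{3k}. \tag{10}$$

Write $i'=n+1-i$, draw $I\sim\alpha$, and set

$$q=u+\epsilon\sum_{i=1}^k\alpha_i(e_i-e_{i'}),\qquad P=q-\epsilon(e_I-e_{I'}).$$

Every coordinate of $q$ and of $P$ is at least $1/n-\epsilon\ge0$, so both are distributions. Moreover, $d_{\rm TV}(P,q)=\epsilon$ and $\mathbb EP=u$.

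Given $I$, let $G$ guess $I'$ first, $I$ last, and the other symbols in increasing order. Then $G(I)-G(I')=n-1$. For $i\in[k]\setminus\{I\}$, we have $G(i)\le i+1$ and $G(i')\ge n-i$. Since every order has guesswork $g(u)$ under $u$,

$$\frac{g(u)-g(P)}\epsilon\ge(1-\alpha_I)(n-1)+\sum_{i\in[k]\setminus\{I\}}\alpha_i(n-1-2i).$$

By (10), the expectation of the right side is

$$\begin{aligned}
2\sum_{i=1}^k\alpha_i(1-\alpha_i)(n-1-i)&\ge2\Big(n-1-\sum_ii\alpha_i-n\sum_i\alpha_i^2\Big)\\
&\ge2n-3-\frac23\Big(k+\frac{4n}k\Big)-\frac1{3k}.
\end{aligned}$$

Finally, $k+4n/k=4\sqrt n+(k-2\sqrt n)^2/k\le4\sqrt n+1/k$. The expectation is thus at least $2n-\frac83\sqrt n-3-1/k$, and Lemma 1 completes the proof. ∎

In this construction the source differs from the model at only two symbols. An error that simple already forces every strategy to pay a $1-O(n^{-1/2})$ fraction of the bound in [3].

## V. Conclusions and Future Work

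For $n\ge36$, changing the strategy can lower the coefficient $2(n-1)$ of [3] to $2n-\frac83\sqrt n+O(1)$ and no further. At every radius, the best guarantee valid for all models is $nR(\epsilon)$ to within five guesses. For every positive moment, the limiting curve $R_\rho$ has slope $2$ at the origin.

Our hard instances are explicit, but the matching strategies come from the minimax theorem. A closed-form rule attaining Theorem 1 would be useful. We have also not found the second-order term of the best coefficient for $\rho\ne1$, where the pairwise formula (9) is unavailable.

## Appendix A. Proof of Lemma 2

The quantities in Definition 3 are continuous in $\theta$ by dominated convergence. At $\theta=1$, the function $N_1$ is the indicator of $[0,1]$. Thus $a_1=2$ and $\epsilon_1=r_1=0$, so $R_\rho(\epsilon)\le\ell_1(\epsilon)=2\epsilon$. For $\theta<1$, we have $0<\int(w-1)N_\theta=\epsilon_\theta<1$.

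On $[0,1/(2\theta)]$ we have $\theta w/2\le1/2$. Hence, by (3),

$$1=\int wN_\theta\ge(a_\theta/2)^{1/\rho}(2\theta)^{-2},$$

which gives $a_\theta\le2(2\theta)^{2\rho}$. It follows that $1-\epsilon_\theta\le a_\theta^{1/\rho}/\theta\to0$ as $\theta\downarrow0$. The range of $\epsilon_\theta$ is therefore $[0,1)$.

Next, let $\theta,\sigma\in(0,1]$. We have $N_\sigma^\rho\ge a_\sigma-b_\sigma w$, with equality wherever $N_\sigma>0$. By convexity of $C$,

$$C(N_\theta)-C(N_\sigma)\ge N_\sigma^\rho\,(N_\theta-N_\sigma)\ge(a_\sigma-b_\sigma w)(N_\theta-N_\sigma).$$

Integrating gives $T_\theta-T_\sigma\ge a_\sigma(\epsilon_\sigma-\epsilon_\theta)$, that is, $r_\theta\le\ell_\sigma(\epsilon_\theta)$. Equality holds at $\sigma=\theta$, so $R_\rho(\epsilon_\theta)=r_\theta$.

In particular, $\ell_\theta(0)\ge R_\rho(0)=0$, which means that $R_\rho(\epsilon_\theta)\ge a_\theta\epsilon_\theta$. The function $R_\rho$ is concave and vanishes at zero, so $R_\rho(\epsilon)/\epsilon$ has a limit as $\epsilon\downarrow0$. This limit is at most $2$, and letting $\theta\uparrow1$ shows that it is at least $a_1=2$. ∎

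## Appendix B. Proof of Theorem 2 for General $\rho$

Theorem 1 gives $V_{n,\rho}(\epsilon)\le n^\rho R_\rho(\epsilon)+L$.

If $\epsilon\le2/n$, then $n^\rho R_\rho(\epsilon)\le4n^{\rho-1}\le4L$, and the lower bound follows from $V_{n,\rho}\ge0$. Otherwise choose $\theta$ as in Section III, so that $\epsilon=\epsilon_\theta+\eta$ with $\eta=2/(n\theta)\le1$. By Lemmas 1 and 4 and the inequality $R_\rho(\epsilon)\le r_\theta+a_\theta\eta$,

$$V_{n,\rho}(\epsilon)\ge n^\rho R_\rho(\epsilon)-2L-n^\rho a_\theta\eta .$$

We bound the last term using $a_\theta\le2(2\theta)^{2\rho}$. If $\rho\ge1$, then

$$n^\rho a_\theta\eta\le4^{\rho+1}\theta^{2\rho-1}n^{\rho-1}\le4^{\rho+1}L .$$

If $\rho<1$, then $\eta\le\eta^\rho$ and $L=1$, so

$$n^\rho a_\theta\eta\le2\cdot8^\rho\theta^\rho\le4^{\rho+1}L .$$

In both cases, $V_{n,\rho}(\epsilon)\ge n^\rho R_\rho(\epsilon)-(2+4^{\rho+1})L$. ∎
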